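# ONE CHORD SUFFICES: A SHORT PROOF OF THE SHARP SAME-SUPPORT NUCLEUS GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why is a single law the worst case for every divergence when outcomes are split before nucleus sampling? Anonymous (2026) found all laws that such splitting can produce without changing the support, identified one that maximizes every convex $f$-divergence, and obtained the sharp horizon-$H$ total-variation (TV) gap $1-\max\{\rho,1/2\}^H$. We give a shorter proof of these results at full strength. All reachable likelihood ratios lie in one interval, and the extremal law uses only its endpoints, so the chord of $f$ proves extremality. A pointwise inequality, multiplied along paths, gives the horizon bound. Cutting the unit interval into equal lengths and a remainder proves sharpness for every threshold and support size. The proof needs no optimization over vertices, no coupling, and no perturbation of ties. It also shows that every reachable law is attained exactly with pairwise distinct child masses.

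## 1 INTRODUCTION

Nucleus sampling keeps the heaviest outcomes until their total probability reaches a threshold $\rho$, and then renormalizes (Holtzman et al., 2020). If each outcome is first split into smaller pieces, the sampler may keep only part of its mass. The output law can then change while its support stays the same. The two main theorems of Anonymous (2026, Theorems 3.1 and 3.2) determine the extent of this change, first for a fixed input law and then in the worst case over inputs and autoregressive paths.

Our proof starts from one observation. **An outcome that loses mass can lose no larger a fraction than the lightest retained outcome loses under the extremal law.** That law leaves every other retained outcome whole. It therefore uses only the smallest and largest possible likelihood ratios, and a convex function agrees with its chord at exactly such endpoints.

The theorems are those of Anonymous (2026), and the chord inequality is classical. Our contribution is the reduction to that inequality, together with shorter arguments for the path bound and its sharpness. Section 3 states the results and explains the ideas. Section A proves every assertion from the definitions, without invoking an outside result.

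## 2 REFINEMENTS AND RETAINED MASS

Fix $0<\rho\le1$ and a *parent law* $p_1\ge\dots\ge p_n>0$. Outcomes of mass zero are never retained and are omitted. Write $S_j=p_1+\dots+p_j$, with $S_0=0$, and define $k$ by

$$S_{k-1}<\rho\le S_k .$$

The *nucleus* is $S=\{1,\dots,k\}$ and has mass $Z=S_k$. The reference output is $P_i=p_i/Z$ on $S$. Laws on $S$ are extended by zero.

A *refinement* splits each $p_i$ into finitely many positive masses, called its *children*. Sort all children in decreasing order, breaking ties by parent index and then child index, and retain the shortest prefix of mass at least $\rho$. Suppose this prefix has mass $C$, of which $s_i$ comes from parent $i$. The refined output is $Q_i=s_i/C$. Since $s_i\le p_i$ and $C\ge\rho$,

$$\rho Q_i\le p_i\qquad\text{for every } i. \tag{1}$$

The refinement *preserves support* if $Q$ has support $S$. The *uniform* refinement of multiplicity $m$ splits every parent into $m$ equal children. We write $Q^{(m)}$ for its output.

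Let $\mathrm{TV}(P,Q)=\max_E\{Q(E)-P(E)\}$. For a law $q$ on $S$, let

$$D_f(q\|P)=\sum_{i\in S}P_i\,f(q_i/P_i),$$

where $f:[0,\infty)\to(-\infty,\infty]$ is convex and lower semicontinuous with $f(1)=0$. The choice $f(x)=|x-1|/2$ gives TV. One law *majorizes* another if, for each $j$, the sum of its $j$ largest coordinates is at least the corresponding sum for the other.

A *state-preserving autoregressive pair* assigns a parent law and a refinement to each history $h$ of parent outcomes. The resulting kernels $P(\cdot\mid h)$ and $Q(\cdot\mid h)$ generate laws $\mathbb P_H$ and $\mathbb Q_H$ on paths of length $H$. A history is *shared* if both laws give it positive probability. The pair *preserves support* if its kernels have equal supports at every shared history. At an absorbing history, both kernels are the same point mass.

## 3 SHARP GAPS FROM POINTWISE BOUNDS

### 3.1 WHY DOES ONE LAW MAXIMIZE EVERY DIVERGENCE?

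Define

$$\mathcal R=\{q\text{ a law on }S:\ \rho q_i\le p_i\text{ for all }i\in S\},\qquad Q^\infty=\frac1\rho\,(p_1,\dots,p_{k-1},\ \rho-S_{k-1})\in\mathcal R .$$

The following is Theorem 3.1 of Anonymous (2026), with exact attainment by distinct children added in part (b).

**Theorem 3.1 (Extremal law and reachable set).** *For every parent law $p$ and every $0<\rho\le1$:*

*(a) Each $q\in\mathcal R$ is positive on $S$, is majorized by $Q^\infty$, and satisfies $D_f(q\|P)\le D_f(Q^\infty\|P)$ for every $f$. In particular,*

$$\max_{q\in\mathcal R}\mathrm{TV}(P,q)=\frac{S_{k-1}(Z-\rho)}{\rho Z}. \tag{2}$$

*(b) The outputs of support-preserving refinements are exactly the members of $\mathcal R$. Each is the output of a refinement with pairwise distinct child masses.*

*(c) Uniform refinements preserve support, and $Q^{(m)}\to Q^\infty$ as $m\to\infty$.*

*Proof idea.* Passing from $p$ to $\rho q$ removes mass $Z-\rho$ from $S$, so each parent in $S$ loses a fraction between $0$ and $(Z-\rho)/p_k$. Only these two fractions occur for $Q^\infty$. Replacing $f$ by its chord gives an upper bound that is independent of $q$ and exact at $Q^\infty$. For (b), cutting successive masses ever more finely makes the sampler visit them in any order we choose. The full proof is in Sections A.1 and A.2. □

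### 3.2 ONE FAMILY IS SHARP AT EVERY HORIZON

For $k\ge2$, put $\theta_k=\max\{\rho,\,1-1/k\}$. The next statement is Theorem 3.2 of Anonymous (2026). Its suprema range over finite alphabets and finite refinements of any size.

**Theorem 3.2 (Sharp one-step and path gaps).** *Let $0<\rho<1$, $k\ge2$ and $H\ge1$. Over support-preserving pairs with support size $k$ at every nonabsorbing history,*

$$\sup\mathrm{TV}(\mathbb P_H,\mathbb Q_H)=1-\theta_k^H. \tag{3}$$

*With support sizes unrestricted, the supremum is $1-\theta_2^H=1-\max\{\rho,1/2\}^H$. The one-step suprema are thus $\min\{1/k,1-\rho\}$ and $\min\{1/2,1-\rho\}$. Each supremum is approached by uniform refinements, and also by refinements with pairwise distinct child masses. The gap is zero for support size one, and all gaps are zero for $\rho=1$.*

*Key argument.* Inequality (1) and the stopping rule give $P\ge\theta_kQ$ coordinatewise. Multiplying along a path gives $\mathbb P_H\ge\theta_k^H\mathbb Q_H$, and hence the upper bound. For sharpness, cut $[0,1]$ into lengths just below $\rho/(k-1)$ and a remainder. The first $k-1$ pieces have probability near $1$ under $Q^\infty$ and near $\theta_k$ under $P$. The full proof is in Section A.3. □

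This family also explains the maximum in $\theta_k$. The value $1-1/k$ arises when the $k$th piece has full length, and the value $\rho$ arises when the interval ends first.

## 4 RELATED WORK AND SCOPE

**Comparison with the original proof.** The only earlier proof of these theorems that we know is that of Anonymous (2026, Appendices A.1–A.3). Table 1 lists the steps we replace.

Table 1: **The steps that change.**

| Claim | Anonymous (2026) | This paper |
|---|---|---|
| Divergence extremality | Parametrize a simplex, reduce to its vertices, and compare the vertices by Jensen's inequality | One interval bound and the chord of $f$ |
| Positivity on $S$ | Separate argument by contradiction | The same interval bound |
| Path upper bound | Successive maximal couplings | Multiply a pointwise inequality |
| Sharpness | Two constructions, according to the sign of $\rho-(k-1)/k$ | One family, $S_j=\min\{jt,1\}$ |
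| Distinct child masses | A perturbation corollary with three threshold cases and a genericity argument | Part of the reachability construction |

We keep several ingredients of that paper: inequality (1), the total deficit $Z-\rho$, the two lower bounds on $\rho/Z$, the short majorization and uniform-limit calculations, and the test event that a path avoids outcome $k$. Our reachability construction extends its device of cutting unwanted mass into small pieces.

**Relation to classical inequalities and truncation analyses.** Bounding the mean of a convex function by its chord is the Edmundson–Madansky inequality (Madansky, 1959). Binette (2018, Lemma 4 and Corollary 2) uses it to find the largest $f$-divergence compatible with given likelihood-ratio bounds. Our display (5) is that argument. What we add is that the one-sided constraints defining $\mathcal R$ force a two-sided bound which $Q^\infty$ saturates. Bounded likelihood ratios also characterize conditioning on an enlarged space (Diaconis & Zabell, 1982), a connection noted by Anonymous (2026).

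For nucleus sampling on trees, Zeng (2026) multiplies local retention bounds along a path, as we do. That work also shows, for thresholds above $2/3$ and among trees that keep all reachable answers, that giving the discarded mass to a lightest survivor maximizes Kullback–Leibler divergence. Khanbayov & Kurban (2026) use maximal coupling to bound path TV between two prefix truncations of the same vocabulary.

**Limitations.** We reprove the two same-support theorems only. The unrestricted gaps, auxiliary results, quotient-first decoder and experiments of Anonymous (2026) are outside our scope. Our tie-free refinements may have many children. The perturbation corollary of that paper keeps a prescribed multiplicity, which neither theorem requires.

## 5 CONCLUSION

Both same-support theorems follow from bounds on a likelihood ratio. The extremal law takes only the two extreme values of that ratio, which makes it worst for every $f$-divergence. The upper bound on the ratio multiplies over time, and a single family of parent laws shows that the resulting path bound is sharp.

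## A COMPLETE PROOFS

### A.1 THE INTERVAL AND ITS CHORD

*Proof of Theorem 3.1(a).* If $k=1$, then $\mathcal R=\{P\}$ and the claims are immediate. Let $k\ge2$, and put $\beta=(\rho-S_{k-1})/p_k\in(0,1]$. For $q\in\mathcal R$ and $i\in S$, put $a_i=\rho q_i/p_i\le1$. Since $p_k\le p_i$,

$$(1-a_i)\,p_k\ \le\ \sum_{j\in S}(1-a_j)\,p_j\ =\ Z-\rho\ =\ (1-\beta)\,p_k. \tag{4}$$

Thus $\beta\le a_i\le1$, and in particular $q_i>0$. The ratios $q_i/P_i=a_iZ/\rho$ all lie in $I=[\beta Z/\rho,\ Z/\rho]$. For $Q^\infty$ we have $a=(1,\dots,1,\beta)$, so its ratios are exactly the endpoints of $I$.

If $f$ is infinite at an endpoint, then $D_f(Q^\infty\|P)=\infty$ and extremality holds. Otherwise, let $g$ be an affine function equal to $f$ at the endpoints. Convexity gives $f\le g$ on $I$, so

$$D_f(q\|P)\ \le\ \sum_{i\in S}P_i\,g(q_i/P_i)\ =\ g(1),\qquad\text{with equality for }q=Q^\infty. \tag{5}$$

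This proves extremality for every $f$, including TV. Since $Q^\infty_i\ge P_i$ for all $i<k$, we have $\mathrm{TV}(P,Q^\infty)=S_{k-1}(1/\rho-1/Z)$, which is (2).

Finally, any $j<k$ coordinates of $q$ sum to at most $S_j/\rho=Q^\infty_1+\dots+Q^\infty_j$, and both laws have total mass one. Hence $Q^\infty$ majorizes $q$. □

### A.2 EXACT ATTAINMENT AND THE UNIFORM LIMIT

*Proof of Theorem 3.1(b).* By (1), the output of a support-preserving refinement lies in $\mathcal R$. Conversely, let $q\in\mathcal R$. List the masses $\rho q_1,\dots,\rho q_k$, which are positive by (a), followed by the nonzero remainders $p_i-\rho q_i$ for $1\le i\le n$. Going down the list, cut each entry $x$ into the pieces

$$\frac{2jx}{N(N+1)},\qquad j=1,\dots,N,$$

choosing $N$ for that entry so large that its largest piece, $2x/(N+1)$, is smaller than every piece of the earlier entries. Assign each piece to the parent from which its entry came.

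This is a refinement with pairwise distinct child masses, and their decreasing order follows the list. The pieces of the first $k$ entries form a prefix of mass exactly $\rho$, so they are the retained children. The output is $q$, whose support is $S$. □

*Proof of Theorem 3.1(c).* Uniform children are sorted parent by parent. Since $S_{k-1}<\rho\le S_k$, the last retained child belongs to parent $k$. The support is therefore $S$, and $\rho\le C<\rho+p_k/m$. For $i<k$ we get $Q^{(m)}_i=p_i/C\to p_i/\rho$, and coordinate $k$ converges by normalization. □

The divergences converge too, including when the limit is infinite. Part (a) gives $D_f(Q^{(m)}\|P)\le D_f(Q^\infty\|P)$, and lower semicontinuity gives the reverse inequality for the lower limit.

### A.3 THE PATH BOUND AND ITS SHARPNESS

*Proof of Theorem 3.2: upper bounds.* Equal supports of size one force $Q=P$. If $\rho=1$, then (1) reads $Q\le p=P$, which also forces $Q=P$. This settles the zero-gap claims.

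Now take a support-preserving step with $k\ge2$. Since $p_k\le Z/k$, we have $\rho>Z-p_k\ge(1-1/k)Z$. Also $\rho\ge\rho Z$. Hence $\theta_k\le\rho/Z$, and (1) gives

$$\theta_kQ_i\ \le\ \rho Q_i/Z\ \le\ P_i\qquad(i\in S). \tag{6}$$

Both laws vanish outside $S$.

Let $\theta=\theta_k$ if the support size is fixed, and let $\theta=\theta_2=\min_{k\ge2}\theta_k$ otherwise. Then $\theta Q(\cdot\mid h)\le P(\cdot\mid h)$ at every shared history, including absorbing and singleton ones. Along a path of positive $\mathbb Q_H$-probability, each successive history is shared, because the supports agree at the preceding one. Multiplying along the path gives $\theta^H\mathbb Q_H\le\mathbb P_H$. For every event $E$, therefore,

$$\mathbb Q_H(E)-\mathbb P_H(E)\le(1-\theta^H)\,\mathbb Q_H(E)\le1-\theta^H.\qquad\square$$

*Proof of Theorem 3.2: sharpness.* For $\rho/k<t<\rho/(k-1)$, let $p$ consist of $\lfloor1/t\rfloor$ masses equal to $t$, followed by the remainder if it is positive. Then $S_j=\min\{jt,1\}$. Since $(k-1)t<\rho<\min\{kt,1\}$, the nucleus has size $k$.

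By Theorem 3.1(b), a support-preserving refinement with distinct child masses has output $Q^\infty$. Use this parent law and refinement at every history. The event that all $H$ outcomes lie in $\{1,\dots,k-1\}$ gives

$$\mathrm{TV}(\mathbb P_H,\mathbb Q_H)\ \ge\ \Big(\frac{S_{k-1}}{\rho}\Big)^{H}-\Big(\frac{S_{k-1}}{Z}\Big)^{H}. \tag{7}$$

As $t\uparrow\rho/(k-1)$,

$$\frac{S_{k-1}}{\rho}=\frac{(k-1)t}{\rho}\to1,\qquad \frac{S_{k-1}}{Z}=\max\Big\{1-\frac1k,\ (k-1)t\Big\}\to\theta_k .$$

So the right side of (7) tends to $1-\theta_k^H$, which proves (3). With uniform refinements and fixed $t$, the probability difference on the same event tends to the right side of (7) as $m\to\infty$, by Theorem 3.1(c). Uniform refinements therefore approach the same supremum. Taking $k=2$ settles the case of unrestricted support sizes. □

**Remark.** The theorem allows tied parents, but the examples can avoid them. Replace $p$ by $(1-\varepsilon)p+\varepsilon u$, where $u$ is a strictly decreasing law on the same alphabet. The strict inequalities $S_{k-1}<\rho<S_k$ persist for small $\varepsilon>0$, and the right side of (7) is continuous in $\varepsilon$.
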